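# Line Geometry and Global Convergence Rates of the ICP Algorithm for Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the point-to-point ICP algorithm for the rigid registration of $N\ge6$ data points to a fixed compact model. If the model is a triangle mesh or a closed connected real analytic surface, then for almost every data set in $\mathbb R^{3N}$, ICP converges linearly from every initial position, whatever the size of the residual. This applies to the error and to the foot points as seen from the data. It applies to the motions as well, unless the limiting foot points are collinear, an exception needed only for meshes. On a general model composed of analytic patches, slower convergence for generic data requires that all but five foot points lie on patches invariant under one uniform motion. A convex $C^1$ surface with a flat face shows that slow convergence does occur. For closed connected analytic surfaces other than surfaces of revolution, and for almost all data and initial positions, the limit is a strict local minimizer and we determine the exact rate.

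**Keywords:** rigid registration, ICP algorithm, kinematics, line geometry, linear convergence, generic data

## 1. Introduction

In shape inspection and in 3D scanning, measured points have to be moved rigidly into the best position relative to a model. The usual tool is the iterative closest point (ICP) algorithm, which alternates between finding closest points on the model and fitting a motion to them. Measured points do not fit the model exactly, and the initial position may be poor. We ask how fast ICP converges under these circumstances.

*Previous Work.* Besl and McKay (1992) introduced ICP and showed that the error decreases monotonically. Pottmann, Huang, Yang and Hu (2006, Proposition 7) found that its convergence is linear in general. Their analysis is local. It expresses the decay constant $C$ through two auxiliary curves along which the iterates are taken to approach a minimizer, and it does not decide when $C<1$ for a nonzero residual. For zero residual they relate $C=1$ to surfaces invariant under a uniform motion; see also Gelfand and Guibas (2004).

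ICP is a method of alternating projections. For intersecting sets, such methods converge linearly near a transversal or clean intersection (Lewis and Malick, 2008; Andersson and Carlsson, 2013; Drusvyatskiy et al., 2015; Zheng and Chen, 2026). A nonzero residual corresponds to disjoint sets. In that case Luke et al. (2018) obtain local linear convergence by assuming metric subregularity. Zhu and Li (2018) obtain global convergence under assumptions on the projections, with a rate governed by a Łojasiewicz exponent that remains to be found. Li et al. (2019) prove that alternating minimization avoids strict saddles, assuming strong convexity in each block and a rank condition.

Closest in spirit is the work of Hu and Ye (2025). They prove generic linear convergence for least squares problems over smooth varieties, under conditions which ensure that singularities are avoided, and apply it to tensors. In registration, degenerate critical points cannot always be avoided by a generic choice of data. Our task is to find out when they occur and when they do harm.

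*Contributions and Outline of the Present Paper.* Let $N\ge6$, and exclude a set of data of Lebesgue measure zero, which depends on the model. Data perturbed by noise with a density avoid this set almost surely. Exact samples of the model may lie in it.

Our main result, Proposition 4, gives linear convergence from *every* initial position on meshes and on closed connected analytic surfaces, with the proviso on collinear foot points stated in the abstract. No regularity is assumed at the limit. For other models made of analytic patches, it confines slow convergence to one kinematic situation. Proposition 5 treats closed connected analytic surfaces that are not surfaces of revolution. From almost every initial position, it gives convergence to a strict local minimizer and the exact constant $C<1$. Proposition 8 shows that linear convergence for generic data is false without a restriction on the model.

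Section 2 collects the geometric tools, and Section 3 derives consequences of Sard's theorem. Section 4 contains the core of the argument, a study of degenerate force systems by line geometry. Section 5 applies it to ICP.

## 2. Kinematics and the Normals of a Model

*Velocity Fields and Forces.* By a *field* we mean the velocity field $v(x)=\bar c+c\times x$ of a uniform motion, identified with $(c,\bar c)\in\mathbb R^6$. A force $f$ acting at $y$ does the work $f\cdot v(y)$. This linear form in $v$ is the *screw* of the force, and its coefficients are the Plücker coordinates of the line of action. Plücker coordinates satisfy a quadratic equation. Hence a two-dimensional space of screws contains either at most two lines or a pencil of coplanar lines (Pottmann and Wallner, 2001).

*Patch Models.* A *patch model* is a nonempty compact set $\Phi\subset\mathbb R^3$ with finitely many compact subsets, the *patches*. Each patch lies in a *carrier*, which is a connected embedded real analytic manifold without boundary, of dimension 0, 1 or 2. We require that whenever $y\in\Phi$ is closest to a point $x$, it belongs to a patch whose carrier is orthogonal to $x-y$ at $y$.

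A closed (compact, without boundary) connected analytic surface is its own carrier. A closed $C^1$ surface made of regular polynomial or rational patches needs only two-dimensional carriers. The carriers of a triangle mesh are the planes of its faces, the lines of its edges, and its vertices. We call planes, lines and points *flat*.

A field *slips* a carrier $M$ if it is tangent to $M$ everywhere. Otherwise, by analyticity, the points where it is tangent form a set of lower dimension than $M$.

*The Normal Bundle.* The pairs $(y,f)$ with $y\in M$ and $f$ normal to $M$ at $y$ form a three-dimensional manifold $NM$. Its tangent vectors $(\delta y,\delta f)$ are characterized by

$$\delta y\in T_yM,\qquad (\delta f)^{\rm tan}+W_f\,\delta y=0. \tag{1}$$

Here $W_f$ is the symmetric shape operator. For a surface with unit normal $n$ and $f=d\,n$, its eigenvalues are $d\kappa_1,d\kappa_2$, where $\kappa_1,\kappa_2$ are the principal curvatures.

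For fixed $v$, the work $f\cdot v(y)$ is a function on $NM$ with differential $\delta f\cdot v(y)-(c\times f)\cdot\delta y$. By (1), *the work is stationary at $(y,f)$ if and only if*

$$v(y)\in T_yM,\qquad (c\times f)^{\rm tan}+W_f\,v(y)=0. \tag{2}$$

Let $K(y,f)$ be the space of fields satisfying (2). It contains all fields that slip $M$, since their work vanishes identically.

*Flat Carriers.* Let $M$ be flat and $f\neq0$. Then $W_f=0$ and $\dim K(y,f)=3$. For a plane or a point, $K(y,f)$ consists exactly of the fields that slip $M$. For a line with direction $t$, conditions (2) read

$$v(y)\parallel t,\qquad t\cdot(c\times f)=0. \tag{3}$$

If such a field does not slip the line, then $c\times t\ne0$. In this case $v$ determines $y$, because $v(y+st)=v(y)+s\,c\times t$. It also determines $f$ up to a factor, because $f$ is orthogonal to $t$ and to $c\times t$.

A field with $c\neq0$ has an axis $A$. The only flat carriers it can slip are $A$, points of $A$, and planes orthogonal to $A$.

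*Known Correspondences.* We use the following result of Horn (1987) on minimizing $\sum_i\|\beta(x_i)-y_i\|^2$ over $\beta\in SE(3)$. The stationary motions match the barycenters. Their unit quaternions are the eigenvectors of a symmetric $4\times4$ matrix $\Omega$, which is polynomial in the points. Minimizers belong to the largest eigenvalue, and a stationary motion is nondegenerate exactly when its eigenvalue is simple. In particular, a nondegenerate minimizer is unique, and it remains unique and varies analytically under small changes of the points.

If $x_i=y_i$ and the covariance matrix has eigenvalues $s_1>s_2>s_3\ge0$, all eigenvalues of $\Omega$ are simple. The stationary motions are then the identity and the half-turns about the three principal axes.

*Counting Dimensions.* A semianalytic set is a countable union of analytic manifolds (Bierstone and Milman, 1988). A semialgebraic set is a finite union of manifolds, which can be chosen so that a given polynomial map has constant rank on each (Bochnak et al., 1998). We also use the parametric form of Sard's theorem: if smooth equations in $(\alpha,X)$ have independent differentials, then for almost every $X$ their differentials in $\alpha$ alone are independent at every solution.

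## 3. Problem Formulation and Generic Data

Let $X^0=(x_1^0,\dots,x_N^0)$ be the data and $\Phi$ a patch model. We measure distances between motions by $\|\alpha-\beta\|=\|\alpha(X^0)-\beta(X^0)\|$. The objective function is

$$F(\alpha)=\tfrac12\sum_i d^2(\alpha(x_i^0),\Phi).$$

An *ICP sequence* starts at any $\alpha_0$. In step $k$ it chooses closest points $Y_k$ to the points $\alpha_k(X^0)$, and then a minimizer $\alpha_{k+1}$ of $\|\alpha(X^0)-Y_k\|$. Ties may be broken arbitrarily. To each closest point we assign a patch as in Section 2.

For a choice of carriers $M_1,\dots,M_N$, repetitions allowed, consider on $SE(3)\times M_1\times\dots\times M_N$ the analytic function

$$E(\alpha,Y)=\tfrac12\|\alpha(X^0)-Y\|^2=\tfrac12\|X^0-Z\|^2,\qquad Z=\Psi(\alpha,Y):=\alpha^{-1}(Y).$$

Thus $Z$ lists the foot points in the coordinates of the data. Put $x_i=\alpha(x_i^0)$ and $f_i=x_i-y_i$. As in Pottmann et al. (2006), we regard the $f_i$ as forces. A point $p=(\alpha,Y)$ is critical exactly when $(y_i,f_i)\in NM_i$ for all $i$ and the screws sum to zero. We call such a force system an *equilibrium*, and write

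$$K_i=K(y_i,f_i),\qquad K=K_1\cap\dots\cap K_N .$$

A uniform motion has acceleration $c\times v(x)$. Hence the Hessian of $E$ with respect to $\alpha$ alone is, at a critical point,

$$B(v)=\sum_i \big[v(x_i)^2+f_i\cdot(c\times v(x_i))\big]=\sum_i v(x_i)\cdot v(y_i). \tag{4}$$

### 3.1. Critical Points for Generic Data

We adapt the classical argument that the squared distance from a generic point is a Morse function (Milnor, 1963). The difference is that $\Psi$ need not be an immersion.

The pairs $(X^0,p)$ with $p$ critical form an analytic set. Decompose it into countably many manifolds, and discard the critical values of their projections to $X^0$. Do this for every choice of carriers. By Sard's theorem only a null set is lost, and every remaining pair lies on a manifold whose projection is a submersion at that pair.

*The Kernel of the Hessian.* Let $H$ be the full Hessian of $E$ at $p$. Differentiating the equation $d\Psi^T(X^0-Z)=0$ along the manifold gives

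$$H\,\delta p=d\Psi^T\,\delta X^0 . \tag{5}$$

Every $\delta X^0$ occurs, so $\ker H\subset\ker d\Psi$. A kernel vector $(v,\delta Y)$ therefore has $\delta y_i=v(y_i)$, and so $\delta f_i=v(x_i)-v(y_i)=c\times f_i$. It also preserves the condition $(y_i,f_i)\in NM_i$ to first order. Comparing (1) and (2), we obtain $v\in K$.

*Critical Values.* Cover the submersive parts by countably many charts $U\times D$, where $U\subset\mathbb R^{3N}$ is open, $D$ is connected, and the first coordinate is $X^0$. Each set $\{X^0\}\times D$ consists of critical points. Thus $E$ equals an analytic function $\varphi(X^0)$ on the chart, and

$$\nabla\varphi=X^0-Z. \tag{6}$$

For two such functions, the set where the values agree and the gradients differ is a hypersurface or empty. We discard all these sets. Then equal critical values imply equal $Z$.

*Scaling the Forces.* By (6), $Z$ is a function on $U$ and $\|\nabla\varphi\|^2=2\varphi$. Differentiation gives $\nabla^2\varphi\,\nabla\varphi=\nabla\varphi$. Hence $Z$ is constant along the integral curves of $\nabla\varphi$, and these are pieces of the rays $Z+\tau(X^0-Z)$. By Fubini's theorem in flow boxes, a Borel subset of $\{\nabla\varphi\ne0\}$ that meets each integral curve in finitely many points is null. We use this twice.

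First, express (4) in the coordinates of the data. Along a ray, $\det B$ is a polynomial in $\tau$. If the points of $Z$ are not collinear, $B$ is positive definite at $\tau=0$, so the polynomial has finitely many zeros. For such $Z$, the form $B$ is also positive definite wherever $\nabla\varphi=0$.

Second, where $H$ is nonsingular, $D$ is a point. By (5), $p$ is then constant along the integral curves, and only the forces are scaled. The factors $\tau\ge0$ for which every $y_i$ is a closest point of $\Phi$ to $y_i+\tau f_i$ form a closed interval, possibly empty. Its upper end equals 1 at no more than one point of an integral curve, and never where all forces vanish.

Discarding the two resulting null sets, we have proved the following.

**Proposition 1.** *For every patch model, every $N\ge 1$ and almost every $X^0$, the critical points of $E$, for all choices of carriers, have these properties.*

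1. *The map $(v,\delta Y)\mapsto v$ embeds $\ker H$ into $K$.*
2. *Critical points with the same value of $E$ have the same $Z$.*
3. *If the foot points are not collinear, $B$ is nonsingular.*
4. *If $H$ is nonsingular and each $y_i$ is a closest point of $\Phi$ to $x_i$, then for some $\tau>1$ each $y_i$ is also closest to $y_i+\tau f_i$.*

## 4. The Geometry of Degenerate Equilibria

Call a critical point *clean* if it lies on a manifold of critical points, for the same data, of dimension at least $\dim K$. By Proposition 1(1), for generic data the tangent space of that manifold is then exactly $\ker H$. This is the Morse–Bott condition.

If a motion $\beta$ carries every pair $(y_i,f_i)$ to a pair in $NM_i$, then $(\beta\alpha,\beta(Y))$ is again critical. In particular, *a critical point is clean if every field in $K$ slips every $M_i$.* This includes the case $K=\{0\}$.

From now on we also discard all data with four coplanar points. We will repeatedly use the following observation. A family of equilibria of dimension less than $3N-6$ concerns only a null set of data, because $X^0$ is a rigid image of $(y_i+f_i)_i$.

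### 4.1. A Field in $K$ Slips All but Five Carriers

Let $N\ge6$. Consider the pairs consisting of an equilibrium and a unit field $v\in K$. Let $I$ be the set of indices for which $v$ does not slip $M_i$, and let $r$ be the rank of the $N$ screws. Call an index *loaded* if $f_i\neq0$.

The pairs form a semianalytic set. Decompose it into countably many manifolds $S$ on which $I$, $r$ and the set of loaded indices are constant. Suppose that $I$ contains $n$ loaded and $m$ unloaded indices, with $n+m\ge6$. We show that $\dim S<3N-6$.

On $S$ we have $f_i\cdot v(y_i)=0$ for all $i$. Differentiate this identity. Since the work is stationary on $NM_i$, only the variation of $v$ contributes:

$$f_i\cdot\delta v(y_i)=0 . \tag{7}$$

This is the argument behind biduality in projective geometry. Both $v$ and $\delta v$ are thus annihilated by all the screws, and $\delta v\perp v$. So the projection from $S$ to $v$ has rank at most $5-r$.

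Now fix $v$. An unloaded foot point has at most two degrees of freedom. A loaded foot point together with the direction of its force has two. For $i\in I$ both numbers drop to at most one, since $v$ must be tangent to $M_i$ at $y_i$. The lengths of the nonzero forces satisfy $r$ independent linear equations. A fibre therefore has dimension at most $3N-n-2m-r$, and

$$\dim S\le 3N+5-(n+2m+2r).$$

It remains to see that $n+2m+2r\ge12$. This is clear for $r\ge3$.

For $r\le2$ we have $n\le2r$. Indeed, each loaded $x_i$ lies on its line of action, a line contains at most two data points, and a plane at most three. For $r=0$ there is no line of action. For $r=1$ there is one. For $r=2$ there are two, or all lie in a plane. Hence $n+2m+2r\ge2(n+m)\ge12$, which proves the claim.

**Proposition 2.** *For every patch model, $N\ge6$ and almost every $X^0$, at every critical point each field in $K$ slips $M_i$ for at least $N-5$ indices $i$.*

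### 4.2. Flat Carriers

Every flat carrier is slipped by some nonzero field, so meshes need a further argument. We show that for flat carriers and generic data all critical points are clean.

*All Points Loaded.* First consider equilibria of $n\ge4$ points with all $f_i\ne0$. We may assume that some unit field $v\in K$ fails to slip some carrier. Define $I\neq\emptyset$ as before, and let $J$ be its complement. By Section 2, each $M_i$ with $i\in I$ is a line, with a direction $t_i$ such that $c\times t_i\neq0$. Moreover, $v$ determines $y_i$, and it determines $f_i$ up to a factor. Let $A$ be the axis of $v$.

Decompose the semialgebraic set of these pairs into manifolds $S$. We arrange that $I$, the rank $\rho$ of the projection to $v$, and the case distinctions below are constant on each $S$. Only manifolds with $\dim S\ge3n-6$ matter. At a point of such a manifold, put

$$Q=\{u:\ u\in K_j \text{ for } j\in J,\quad f_i\cdot u(y_i)=0\text{ for } i\in I\},\qquad q=\dim Q .$$

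Both $v$ and $\delta v$ slip the carriers indexed by $J$. With (7) this places them in $Q$, so $\rho\le q-1$.

For fixed $v$, the variations of the pairs $(y_i,f_i)$ lie in a space of dimension $3|J|+|I|$. On this space, the derivative of the sum of the screws has rank $6-q$, since the annihilator of its image is $Q$. Therefore $3n-6\le\rho+3n-2|I|-(6-q)$, that is,

$$2|I|\le\rho+q\le2q-1 . \tag{8}$$

If $J$ were empty, we would have $q=6-r\le4$ and $|I|=n\ge4$, contradicting (8). So $J\neq\emptyset$ and $2\le q\le3$. Either $|I|=1$, or else $|I|=2$ and $Q=K_j$ for all $j\in J$. This gives the following rule, by equilibrium in the first case and by the definition of $Q$ in the second.

(∗) *If $u\in K_j$ for some $j\in J$, and no force indexed by $J$ does work on $u$, then no force indexed by $I$ does.*

We distinguish three cases, according to the carriers indexed by $J$.

*Case 1: all of them equal $A$.* Apply (∗) to the translation along $A$. For $i\in I$, the force $f_i$ is then orthogonal to $c$, $t_i$ and $c\times t_i$. So $f_i=0$, a contradiction.

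*Case 2: one of them is a plane.* Take this plane horizontal, so that $A$ is vertical. Then $Q$ consists of fields of horizontal planar motions. If some $M_j$ with $j\in J$ were a point or $A$, all fields of $Q$ would vanish at $y_j$, giving $q\le1$. So all these carriers are horizontal planes. By (∗), applied to horizontal translations, all forces are vertical. The lines $M_i$, $i\in I$, are therefore horizontal.

Every horizontal planar motion $\beta$ with $\beta(y_i)\in M_i$ for $i\in I$ yields a critical point. These are $|I|$ equations, and the fields of $K$ satisfy their linearizations. If the linearizations are independent, the critical point is clean.

They are dependent only if $I$ has two elements, say 1 and 2, with $t_1\parallel t_2$ and $t_1\cdot(y_1-y_2)=0$. In such equilibria the foot points have $2(n-2)+1$ degrees of freedom. The vertical forces have $n-3$, since their lines are not coplanar. The total is $3n-6$. Translation along $t_1$ preserves this family, so we may impose $t_1\cdot y_1=0$ without changing the set of data concerned. That set is therefore null.

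*Case 3: none is a plane, and one is a point $o$.* Now $Q$ consists of rotations about $o$. If $y_j\neq o$ for some $j\in J$, every field of $Q$ would vanish at $y_j\in A$, giving $q\le1$. So $y_j=o$ for all $j\in J$. By (∗), applied to rotations about $o$, all lines of action pass through $o$.

Suppose that $y_i\neq o$ for some $i\in I$. Then $f_i\parallel y_i-o$, and $y_i$ is the orthogonal projection of $o$ to $M_i$. For $u\in K$, conditions (3) make $u(y_i)$ both parallel and orthogonal to $t_i$, hence zero. Thus $K$ is spanned by the rotation about the fixed line through $o$ and $y_i$, and this line is $A$. It follows that $\rho=0$, and (8) gives $I=\{i\}$. Rotations about $A$ fix $(y_i,f_i)$ and preserve the other carriers. The critical point is clean.

Suppose instead that all foot points equal $o$. Then $\alpha$ maps the barycenter $s^0$ of the data to $o$. Every motion with this property yields a critical point, provided that its rotational part $R$ satisfies

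$$t_i\cdot R(x_i^0-s^0)=0\quad\text{whenever $M_i$ is a line, with direction $t_i$.}$$

At least one carrier is not a line, so the vectors $x_i^0-s^0$ occurring here can be varied independently. By Sard's theorem, for almost all data the equations have independent differentials in $R$. By (3), the fields of $K$ satisfy their linearizations. Again the critical point is clean.

*Unloaded Points.* Now let $N\ge6$, and fix the set of loaded indices, of size $n$. For flat carriers a critical point is determined by its motion $\alpha$. This motion is also critical for the smaller problem that contains only the loaded points. Let $\Gamma\subset SE(3)$ be the critical set of that problem, and $K'$ the intersection of the $K_i$ over the loaded indices.

Choose the $n$ data points generically, and decompose $\Gamma$ into manifolds. By Sard's theorem, for almost every choice of the other data points, the equations

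$$\alpha(x_i^0)\in M_i\qquad(i\text{ unloaded}) \tag{9}$$

have independent differentials on each of these manifolds. All sets involved are semialgebraic, so Fubini's theorem combines the two generic choices. By Proposition 1(1), the tangent space of the manifold through $\alpha$ lies in $K'$. Hence the differentials of (9) are independent on $K'$.

We claim that $\Gamma$ contains a manifold through $\alpha$ with tangent space $K'$. For $n=0$ take $SE(3)$. For $n\ge4$ this was shown above. For $1\le n\le3$, the system (9) has at least three scalar equations, so the manifold through $\alpha$ has dimension at least $3\ge\dim K'$.

In such a manifold, (9) cuts out a submanifold with tangent space $K$. It consists of critical points of the full problem. We have proved:

**Proposition 3.** *If all carriers are flat and $N\ge6$, then for almost every $X^0$ all critical points of $E$ are clean.*

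## 5. Convergence of the ICP Algorithm

### 5.1. Linear Convergence from Every Initial Position

Let $N\ge6$, and let $X^0$ avoid the null sets found so far. Consider an ICP sequence, and write $F_k=F(\alpha_k)$ and $Z_k=\alpha_k^{-1}(Y_k)$. The values $F_k$ decrease to a limit $F_\infty$, so the motions stay in a compact set.

Let $g_k$ be the norm of the gradient of $E$ at $(\alpha_k,Y_k)$, for the carriers assigned in step $k$. The $Y$-component of this gradient vanishes. Exact minimization in $\alpha$ gains at least as much as a short gradient step, and the second derivatives in $\alpha$ are bounded on compact sets. Hence, for some $\gamma>0$,

$$F_k-F_{k+1}\ge\gamma g_k^2 . \tag{10}$$

By an *accumulation point* we mean a limit of $(\alpha_k,Y_k)$ along a subsequence with fixed patches. By (10), it is a critical point with value $F_\infty$.

Assume that all accumulation points are clean. Near one of them, choose coordinates $(s,w)$ in which the critical manifold is $w=0$. The Hessian in $w$ is nonsingular. So $\|w\|=O(\|\nabla E\|)$ and $E-F_\infty=O(\|w\|^2)$. This is the known passage from the Morse–Bott condition to the Łojasiewicz exponent $1/2$ (Feehan, 2020). Its use for finitely many smooth branches follows Li and Pong (2018).

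By compactness, finitely many such neighborhoods contain all late iterates. With (10) we get, for a constant $L>1$ and large $k$,

$$F_k-F_\infty\le L\,(F_k-F_{k+1}).$$

Thus $F_k-F_\infty=O(\theta^{2k})$ with $\theta^2=1-1/L$, and (10) gives $g_k=O(\theta^k)$. Each late iterate is then within $O(\theta^k)$ of a critical point with value $F_\infty$. By Proposition 1(2), all these critical points have the same $Z=Z^*$. Therefore $Z_k=Z^*+O(\theta^k)$.

We turn to the motions. The increment $\beta_k=\alpha_k^{-1}\alpha_{k+1}$ minimizes $\|\beta(X^0)-Z_k\|$, and for every $\beta$,

$$\tfrac12\|\beta(X^0)-Z_k\|^2\ge F_{k+1}\ge F_\infty=\tfrac12\|X^0-Z^*\|^2 .$$

Passing to the limit, the identity minimizes $\|\beta(X^0)-Z^*\|$. If $Z^*$ is not collinear, this minimizer is nondegenerate by Proposition 1(3). By Horn's result, $\beta_k=\mathrm{id}+O(\theta^k)$. Summing the increments gives $\alpha_k=\alpha^*+O(\theta^k)$ for some motion $\alpha^*$.

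A closed analytic surface meets each line in finitely many points. On it, the collinear tuples of foot points form a set of dimension at most 4. With their normal forces they give a family of dimension at most $4+N<3N-6$, which we discard.

It remains to check the assumption of cleanness. If no nonzero field slips $N-5$ of the carriers $M_1,\dots,M_N$, then $K=\{0\}$ by Proposition 2. If every field that slips one carrier slips all, then by Proposition 2 every field of $K$ slips all. Flat carriers are covered by Proposition 3. This proves our main result.

**Proposition 4.** *Let $\Phi$ be a patch model and $N\ge6$. For almost every $X^0\in\mathbb R^{3N}$ the following holds. Take any ICP sequence, with any initial position and any breaking of ties, and assume one of these conditions:*

*(a) All carriers are flat, as for a triangle mesh.*

*(b) Every field that slips one carrier slips all of them. This holds for every closed connected analytic surface, and for every closed $C^1$ surface of regular spline patches none of which is slipped by a nonzero field.*

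*(c) At no accumulation point does one nonzero field slip the carriers of $N-5$ or more foot points.*

*Then there are $\theta<1$ and $Z^*$ such that*

$$F_k-F_\infty=O(\theta^{2k}),\qquad \|Z_k-Z^*\|=O(\theta^k).$$

*If the points of $Z^*$ are not collinear, the motions converge and $\|\alpha_k-\alpha^*\|=O(\theta^k)$. On a closed connected analytic surface, $Z^*$ is never collinear.*

The proviso is necessary: when the foot points are collinear, an ICP step leaves the rotation about their line undetermined. Note also that (b) includes spheres, tori and the other closed connected analytic surfaces of revolution. Their symmetry does not destroy linear convergence.

### 5.2. The Exact Rate and the Nature of the Limit

Let $\Phi$ be a closed connected analytic surface that is not a surface of revolution. No nonzero field slips it, since a uniform motion preserving a compact set is a rotation. For $N\ge6$ and generic data, all critical points are therefore nondegenerate, and there are at most countably many. By Proposition 4, every ICP sequence converges to one of them, say $(\alpha^*,Y)$. We now determine the rate for almost every initial position.

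*The Derivative of the Iteration.* Let $d_i$ be the signed distance of $x_i$ from $y_i$. Let $\kappa_{ij}$ and $n_{ij}$, $j=1,2$, be the principal curvatures and unit principal directions at $y_i$. By Proposition 1(4), $y_i$ is the only closest point to $x_i$, and $1-d_i\kappa_{ij}>0$. So the closest point map is analytic near $x_i$. By (1), its derivative is

$$\Pi_i=\sum_{j=1}^2\frac{n_{ij}\,n_{ij}^T}{1-d_i\kappa_{ij}} .$$

By Section 5.1, $B$ is positive definite, and the ICP map $T:\alpha_k\mapsto\alpha_{k+1}$ is analytic near its fixed point $\alpha^*$. Differentiating $\partial_\alpha E(T(\alpha),Y(\alpha))=0$ and $\nabla F(\alpha)=\partial_\alpha E(\alpha,Y(\alpha))$ gives

$$dT=B^{-1}G,\qquad \nabla^2F=B-G,\qquad G(u,v)=\sum_i u(x_i)\cdot\Pi_i\,v(x_i). \tag{11}$$

The form $G$ is positive semidefinite and nonzero. Hence $dT$ is self-adjoint with respect to $B$, its eigenvalues are nonnegative, and the largest is

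$$C=\max_{v\ne0}\ \frac{\displaystyle\sum_{i=1}^N\sum_{j=1}^2\frac{(n_{ij}\cdot v(x_i))^2}{1-d_i\kappa_{ij}}}{\displaystyle\sum_{i=1}^N v(x_i)\cdot v(y_i)}\ >0 . \tag{12}$$

A null vector $v$ of $\nabla^2F$ would give the null vector $(v,dY\,v)$ of $H$. Therefore $C\neq1$.

*Orbits near the Limit.* We follow the usual scheme for avoiding saddles (Lee et al., 2019): find a local exceptional null set, and show that its preimages are null.

Work in a chart at $\alpha^*$ with the norm of $B$. Split vectors as $\delta=\delta_1+\delta_2$, where $\delta_1$ lies in the eigenspace of $C$ and $\delta_2$ is orthogonal to it. Let $C'\in[0,C)$ bound the other eigenvalues. Choose a ball $U$ on which $dT$ differs from $dT(\alpha^*)$ by at most $\varepsilon<(C-C')/4$.

Let $\delta$ be the difference of two orbits that stay in $U$, and $\delta^+$ its next value.

- If $\delta\ne0$ lies in the cone $\|\delta_1\|\ge\|\delta_2\|$, then $\|\delta_1^+\|\ge(C-2\varepsilon)\|\delta_1\|$ and $\|\delta_2^+\|\le C'\|\delta_2\|+2\varepsilon\|\delta_1\|$. So the difference remains in the cone. If both orbits tend to $\alpha^*$, we may let $\varepsilon\to0$ along them. Then $\|\delta_2\|/\|\delta_1\|\to0$ and $\delta^+=C\delta+o(\|\delta\|)$.
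- Outside the cone, $\|\delta_2^+\|\le(C'+2\varepsilon)\|\delta_2\|$.

Let $V$ be the set of points whose orbits stay in $U$, tend to $\alpha^*$, and never differ from $\alpha^*$ by a nonzero vector of the cone. These orbits have errors $O((C'+2\varepsilon)^k)$. Since $C'+2\varepsilon<C-2\varepsilon$, two distinct points of $V$ cannot differ by a vector of the cone. So $V$ is the graph of a Lipschitz function of $\delta_2$, and it is null.

An orbit that tends to $\alpha^*$ and avoids $V$ has error ratios tending to $C$. This forces $C\le1$. Hence $C<1$, and $\nabla^2F$ is positive definite by (11).

*Preimages of Null Sets.* We show that, for almost all data, $T$ is a local diffeomorphism on an open set of full measure.

Each normal ray of $\Phi$ has at most one point at which its foot point ceases to be closest. So the closest point map is analytic near almost every point of space. Take a position $X$ consisting of such points, and suppose that Horn's matrix for $X,Y$ has four simple eigenvalues $\lambda_l$, with stationary motions $\beta_l$. The computation leading to (11) shows that $dT$ is invertible if all four bilinear forms

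$$G_l(u,v)=\sum_i u(\beta_l(x_i))\cdot\Pi_i\,v(x_i)$$

are nonsingular.

Regard these forms as functions of $(y_i,f_i)_i$ on the connected analytic manifold $(N\Phi)^N$. The rotational part of $\beta_l$ is linear in the eigenprojection $\prod_{j\ne l}(\Omega-\lambda_j)/(\lambda_l-\lambda_j)$. Multiply $\prod_l\det G_l$ by high powers of the discriminant of $\Omega$ and of $\prod_i\det(\mathrm{id}-W_{f_i})$. The result is a symmetric polynomial in the $\lambda_l$ with analytic coefficients, hence an analytic function on all of $(N\Phi)^N$. It suffices to find one point where all the factors are nonzero. Their zero sets are then null, and so are the images of these sets in $\mathbb R^{3N}$.

Let $y_1,y_2\in\Phi$ realize the diameter $\ell$, with unit normals $n_1=-n_2=(y_1-y_2)/\ell$. The principal curvatures at $y_1$ are nonzero, because $\Phi$ lies in the ball of radius $\ell$ about $y_2$. For a principal direction $t$ and small $\eta>0$, choose $y_3\in\Phi$ with

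$$y_3=y_1+\eta t+O(\eta^2),\qquad n_3=n_1+\kappa\eta t+O(\eta^2),\qquad\kappa\ne0 .$$

Put $y_i=y_2$ for $i>3$, and let all forces vanish. The covariance matrix has eigenvalues $s_1>s_2>s_3=0$. Its principal axes have directions $n_1$, $t$ and $n_1\times t$, up to $O(\eta)$. So the $\lambda_l$ are simple, and the rotational part $R$ of each $\beta_l$ satisfies $Rn_1=\sigma n_1+O(\eta)$ and $Rt=\sigma't+O(\eta)$, with signs $\sigma,\sigma'$.

Here $\Pi_i$ is the orthogonal projection to the tangent plane. Thus $G_l$ is obtained from an inner product on the sum of the three tangent planes through the maps

$$u\mapsto\big(\Pi_i\,u(\beta_l(y_i))\big)_{i=1}^3,\qquad v\mapsto\big(\Pi_i\,v(y_i)\big)_{i=1}^3 .$$

These are maps between six-dimensional spaces, and the second is the first with $\beta_l=\mathrm{id}$. It suffices to show that the first is injective.

A field in its kernel has $u(\beta_l(y_i))=\mu_in_i$. Since it preserves distances to first order, $\mu_ia_{ij}+\mu_ja_{ji}=0$, where $a_{ij}=n_i\cdot R(y_i-y_j)$. The numbers $a_{12},a_{21},a_{23},a_{32}$ all equal $\sigma\ell+O(\eta)$. Both $a_{13}$ and $a_{31}$ are $O(\eta^2)$, and their sum is $(n_3-n_1)\cdot R(y_3-y_1)$. So the determinant of the three equations is

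$$a_{12}a_{23}a_{31}+a_{21}a_{32}a_{13}=\sigma'\kappa\,\ell^2\eta^2+O(\eta^3)\neq0 .$$

Hence $u$ vanishes at three noncollinear points, and $u=0$.

By Fubini's theorem, for almost every $X^0$ the map $T$ is now a local diffeomorphism on an open subset of $SE(3)$ of full measure. Preimages of null sets under $T$ are therefore null. Almost every orbit stays in this open subset and avoids the countably many sets $V$. We summarize.

**Proposition 5.** *Let $\Phi$ be a closed connected analytic surface that is not a surface of revolution, and let $N\ge6$. For almost every $X^0$ and almost every initial position, ICP converges to a strict local minimizer $\alpha^*$ of $F$ with positive definite Hessian, and*

$$\lim_{k\to\infty}\frac{\|\alpha_{k+1}-\alpha^*\|}{\|\alpha_k-\alpha^*\|}=C\in(0,1),$$

*where $C$ is given by (12).*

**Remark 6.** Averaging the quotient in (12) over three orthogonal translations gives

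$$C\ge\frac1{3N}\sum_{i,j}\frac1{1-d_i\kappa_{ij}}\ge\frac{2}{3\,(1+\max_{i,j}|d_i\kappa_{ij}|)} .$$

For small residuals, no surface and no sampling can make this rate appreciably better than $2/3$.

**Remark 7.** The number six in Proposition 5 is best possible. The screws of the normals of $\Phi$ span $\mathbb R^6$, so we can choose five independent ones. At their foot points, $\Psi$ is a submersion for $N=5$. Hence an open set of five-point clouds has curves of exact fits, along which the set of positions meets $\Phi^5$ transversally. Alternating projections started near a transversal intersection point of two smooth manifolds converge to a nearby intersection point (Lewis and Malick, 2008). These limits are not strict minimizers, and they have $C=1$.

### 5.3. A Model with Slow Convergence

We show that conditions (a)–(c) of Proposition 4 cannot all be dropped. Write points of space as $(w,z)\in\mathbb R^2\times\mathbb R$, and fix an integer $m\ge2$. Take the convex body $0\le z\le1-\|w\|^{2m}$, round its rim by a small toroidal blend, and let $\Phi$ be its boundary.

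Choose noncollinear points $y_1,\dots,y_{N-1}$ inside the flat bottom, with barycenter at the origin, and let $y_N$ be the apex. Raise $y_N$ by a small amount $\delta$, and lower the other points by $\delta/(N-1)$. The resulting cloud is in equilibrium. Let $X^0$ be any cloud sufficiently close to it.

For comparison, match the first $N-1$ points to the plane $z=0$ and the last to $z=1$. This problem is invariant under horizontal planar motions. Its objective $\tilde F$ and its iteration $\tilde T$ thus descend to three coordinates $h$ for height and tilt. For the exact cloud $(y_i)$, formula (11) shows that $\tilde F$ has a nondegenerate minimum in $h$, at which $d\tilde T$ has spectral radius below one. Both properties persist for $X^0$. Put the minimum at $h=0$ and call its value $F^*$. At this minimum $x_N$ lies strictly above $z=1$.

Let $w$ now denote the horizontal position of $x_N$, and let $h,w$ be small. The estimates below are uniform in the remaining angle of rotation about the vertical. The foot point of $x_N$ on $\Phi$ has a horizontal position $w'$ with

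$$w=w'\,(1+2ms\|w'\|^{2m-2}),$$

where $s$ is the vertical component of $f_N$ and is bounded away from zero. So the foot points of the two problems differ by $O(\|w\|^{2m-1})$. The distance of $x_N$ from $\Phi$ exceeds its distance from $z=1$ by an amount between $\|w'\|^{2m}$ and $\|w\|^{2m}$. Consequently $F-F^*$ is bounded above and below by positive multiples of $\|h\|^2+\|w\|^{2m}$.

By Horn's result, a step depends analytically on the foot points. In a suitable norm for $h$, an ICP step on $\Phi$ therefore satisfies

$$\|h_+\|\le\theta\|h\|+L\|w\|^{2m-1},\qquad \|w_+-w\|\le L\|h\|+L\|w\|^{2m-1},$$

with $\theta<1$. Since $F$ decreases and the steps are small, $h$ and $w$ stay small if they start sufficiently small.

Put $D=2L/(1-\theta)$, and start in the open set $\|h\|<D\|w\|^{2m-1}$. There, with $L'=L(D+1)$,

$$\|h_+\|\le(D-L)\|w\|^{2m-1},\qquad\|w_+\|\ge\|w\|\,(1-L'\|w\|^{2m-2}).$$

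For small $w$ the sequence thus stays in this set, and $\|w_k\|^{-(2m-2)}$ grows by at most a constant in each step. Every accumulation point is an equilibrium. The total horizontal force vanishes only for $w=0$, so $w_k\to0$, $h_k\to0$ and $F_\infty=F^*$. This yields:

**Proposition 8.** *For every integer $m\ge2$ there is a closed convex $C^1$ surface of three analytic patches with the following property. For every $N\ge6$ there is a nonempty open set of data, and for each such data set a nonempty open set of initial positions, from which*

$$F_k-F_\infty\ge\gamma\,k^{-m/(m-1)}\qquad(k\ge1),$$

*with some $\gamma>0$ depending on the sequence.*

## 6. Conclusion and Future Research

For six or more generic data points, ICP converges linearly from every initial position on meshes and on closed connected analytic surfaces, in the sense of Proposition 4. Neither a large residual nor a symmetry of such a surface prevents this. On a general patch model, slow convergence for generic data requires a uniform motion that slips the patches of all but at most five foot points without slipping the whole model. Proposition 8 shows that this situation can persist under perturbation of the data.

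Our results do not say that the limit is a global minimizer, and the constants in Proposition 4 are not uniform in the data. It would be useful to bound $1-C$ from below in terms of the noise level. We also leave open whether the global result holds for generic exact samples of the model, and whether Proposition 5 has a counterpart for meshes.
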